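\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal X}
\renewcommand{\P}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rmk}{Remark}

\title{Subgaussian Posteriors and Adaptive Data Analysis\\ for Every Log-Concave Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian adaptive data analysis, a curator answers $q$ adaptively chosen statistical queries about a distribution drawn from a public prior. Elder \cite{elder2016subgaussian} proved that under a Dirichlet prior, the posterior after $n$ samples is $O(1/n)$-subgaussian in the direction of every query. The posterior mean then attains accuracy $\eps$ with probability $1-\delta$ from $O(\eps^{-2}\log(q/\delta))$ samples, just as if the queries were fixed in advance. His proofs rely on the explicit form of the conjugate posterior.

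We obtain the same sample complexity for \emph{every log-concave prior} on the probability simplex, with an absolute constant and no dependence on the size of the universe. The curator replaces some of his samples by decoys, once, and then answers with the exact posterior mean given the altered data. We show that the largest variance proxy of this posterior, over all queries, has expectation $O(1/n)$. If the possible densities are bounded above and below, no decoys are needed. For an arbitrary log-concave prior, the posterior mean without decoys needs at most $O(\eps^{-4}\log(q/\delta))$ samples, so it too answers exponentially many adaptive queries.
\end{abstract}

\section{Introduction}

An analyst who chooses her next measurement after seeing the previous ones can overfit a data set quickly. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{dwork2015} modeled this as a game. A curator holds independent samples from a distribution $p$ on a universe $\X$. An analyst submits $q$ \emph{statistical queries} $f:\X\to[0,1]$, one at a time. The curator wins if, with probability $1-\delta$, each of his answers is within $\eps$ of $p(f)=\sum_xp(x)f(x)$.

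For queries fixed in advance, empirical means win with $O\left(\frac1{\eps^2}\log\frac q\delta\right)$ samples, the \emph{static sample complexity}. For adaptive queries, the sample bounds of general-purpose curators grow polynomially in $q$ or in $\log|\X|$ \cite{dwork2015,bassily2016}, and on large universes polynomial growth in $q$ is unavoidable \cite{hardt2014,steinke2015}. The analysts in these lower bounds know $p$. Elder \cite{elder2016challenges} removed that advantage by drawing $p$ from a prior $\P$ known to both players, and showed that the posterior mean still fails for certain priors built from error-correcting codes.

In a second paper \cite{elder2016subgaussian}, Elder found a family of priors for which adaptivity costs nothing. He proved that $\Beta(\alpha,\beta)$ is $1/(4(\alpha+\beta)+2)$-subgaussian and deduced that, under a Dirichlet prior, the posterior mean has the static sample complexity. The concentration inequality has since been sharpened repeatedly. Marchal and Arbel \cite{marchal2017} determined the optimal variance proxy, Skorski \cite{skorski2021} gave Bernstein-type bounds, and Belomestny et al.\ \cite{belomestny2023} and Perrault \cite{perrault2025} gave Kullback--Leibler tail bounds. All of these concern beta and Dirichlet laws. Beyond such specific priors, Feldman, Kale, Raman, Talwar and Tewari \cite{feldman2026} reported in late 2026 that they knew of no positive results for the Bayesian model stronger than those for the general one.

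In this paper, we replace conjugacy by convexity. Our only assumption is that the prior is log-concave. This covers:
\begin{itemize}
\item $\Dir(\alpha_1,\dotsc,\alpha_k)$ with all $\alpha_i\ge1$, and its restriction to any convex set of positive measure;
\item the uniform prior on any convex family, such as the monotone distributions, or the joint distributions with prescribed marginals;
\item mixtures $p=\sum_iw_ip_i$ of any number of known, overlapping components, with uniformly random weights;
\item any Gaussian prior on the vector of probabilities, truncated to the simplex.
\end{itemize}
In general these posteriors have no closed form, and the dimension may be far too large for $p$ to be learned.

Our main result, Theorem \ref{main}, is that \emph{every log-concave prior admits a curator with the static sample complexity}. He overwrites about a quarter of his samples with decoy points, forgets which ones, and uses the posterior mean from then on. He does not need to know $q$, $\eps$ or $\delta$, and he may publish the entire altered data set. For the unmodified posterior mean, we prove the static bound when the densities are bounded above and below (Corollary \ref{boundedcor}), and the bound $O\left(\frac1{\eps^4}\log\frac q\delta\right)$ for all log-concave priors (Theorem \ref{plain}). We do not know whether the exponent $4$ can be lowered to $2$. Dirichlet priors with some $\alpha_i<1$ are not log-concave, and for them Elder's theorem is not subsumed by ours.

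The proof starts from the curvature of the log-likelihood. It is well known that the Pr\'ekopa--Leindler inequality converts curvature into concentration \cite{maurey1991,bobkov2000}. In a related vein, Hsieh and Cevher \cite{hsieh2018} used exp-concavity to show that the empirical loss concentrates under the posterior of a log-concave prior. The difficulty here is that the log-likelihood is curved only in the coordinates $p(x)$ that have been observed. These may carry a negligible part of the mass, and the analyst can avoid them. We show that, after discarding a set of small probability, two distributions that disagree on the analyst's query must also disagree at the observed points, however she chose the query.

Section \ref{tails} collects the facts about log-concavity that we use and reduces accuracy to a tail bound. Section \ref{floorsec} proves that bound for priors with a \emph{floor}, meaning that every possible $p$ dominates a fixed multiple of a known distribution. Section \ref{general} uses decoys to create a floor and proves the main theorem. Section \ref{disc} treats the posterior mean without decoys and examines the hypotheses, and Section \ref{conc} lists open problems. We have not tried to optimize the constants, which are large.

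\section{Posterior Tails and Query Accuracy}\label{tails}

Throughout, $\X$ is a finite set of any size. A probability measure on $\R^d$ is \emph{log-concave} if it has a log-concave density with respect to Lebesgue measure on the affine hull of its support. Point masses are included.

\begin{prop}\label{facts}The following are standard.
\begin{enumerate}
\item (See \cite{prekopa1973}.) Log-concavity is preserved by affine maps, and by multiplying by a positive integrable log-concave function and renormalizing.
\item (Pr\'ekopa--Leindler, see \cite{prekopa1973}.) Let $\mu$ be log-concave, and let $u,v,h\ge0$ be Borel functions on a convex set of full measure. If $h(\frac{a+b}2)^2\ge u(a)v(b)$ for all $a,b$ in that set, then $(\int h\,d\mu)^2\ge\int u\,d\mu\int v\,d\mu$.
\item (Gr\"unbaum's inequality, see \cite{lovasz2007}.) A real log-concave random variable $\xi$ has $\Pr[\xi\le\E\xi]\ge1/e$ and $\Pr[\xi\ge\E\xi]\ge1/e$.
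\item (See \cite{barlow1963}.) If moreover $\xi\ge0$, then $\E[\xi^3]\le6(\E\xi)^3$.
\end{enumerate}
\end{prop}

Under a log-concave prior, each coordinate $p(x)$ is either almost surely zero or almost surely positive. We delete the points of the first kind and work on the convex set $\Delta$ of strictly positive probability vectors. By Proposition \ref{facts}.1, the posterior given any samples is again log-concave.

Each of our curators forms a \emph{record} $Z$ from his samples, possibly at random, and answers $f$ with $\hat p(f)$, where $\hat p=\E[p\mid Z]$. The record takes finitely many values. Define
\[\err(\eps)=\E\left[\sup_{f:\X\to[0,1]}\Pr\big[\,|p(f)-\hat p(f)|>\eps\bigm|Z\,\big]\right].\]
Equivalently, $\err(\eps)$ is the supremum of $\Pr[|p(f_Z)-\hat p(f_Z)|>\eps]$ over all \emph{rules} $z\mapsto f_z$ that choose a query after reading the record. As in \cite{elder2016subgaussian}, $\tau^2(\xi)$ is the optimal variance proxy of $\xi$: the least $\sigma^2$ such that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We write $\tau^2(\xi\mid Z)$ for this quantity under the posterior. The first part of the next proposition is Elder's union bound, in averaged form.

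\begin{prop}\label{sufficiency}Suppose that $\err(\eps)\le Ce^{-a\eps^2}$ for all $\eps\in(0,1]$. Then:
\begin{enumerate}
\item the probability that any of $q$ adaptive queries is answered with error more than $\eps$ is at most $q\err(\eps)\le qCe^{-a\eps^2}$, even if the analyst is shown $Z$;
\item $\E[\sup_f\tau^2(p(f)\mid Z)]=O((1+C)/a)$.
\end{enumerate}
The bound $q\err(\eps)$ in the first part holds without any hypothesis on $\err$.
\end{prop}
\begin{proof}Fix the analyst's random seed, which is independent of $(p,Z)$. Each of her queries is then a function of $Z$, so it is answered badly with probability at most $\err(\eps)$. Sum over the queries.

For the second part, fix a rule and let $\xi=p(f_Z)-\hat p(f_Z)$. Since $|\xi|\le1$, the tail bound holds for all $\eps>0$, and integrating it gives $\E e^{a\xi^2/2}\le1+C$. Put $M=\E[e^{a\xi^2/2}\mid Z]\ge1$. By Jensen's inequality, $\E[e^{a\xi^2/(2M)}\mid Z]\le M^{1/M}\le2$. Since $\E[\xi\mid Z]=0$, the equivalence of the usual definitions of subgaussianity \cite[Proposition 2.5.2]{vershynin2018} gives $\tau^2(\xi\mid Z)=O(M/a)$. Take expectations, and then the supremum over rules.\end{proof}

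We will bound $\err(\eps)$ by showing that two sets on which a query takes well separated values cannot both be likely.

\begin{lem}\label{twosets}Let $\mu$ be a log-concave measure on $\Delta$ with mean $\hat p$, let $f$ be a query, and let $G\subset\Delta$ be Borel. Suppose that $\mu(A)\mu(B)\le\omega$ whenever $A,B\subset G$ are Borel and $a(f)-b(f)>\eps$ for all $a\in A$, $b\in B$. Then
\[\mu\big(|p(f)-\hat p(f)|>\eps\big)\le6\mu(G^c)+10\omega.\]
\end{lem}
\begin{proof}We may assume $\mu(G^c)\le1/6$. By Proposition \ref{facts}.3, the set $B=\{b\in G:b(f)\le\hat p(f)\}$ has measure at least $1/e-1/6>1/5$. Hence $A=\{a\in G:a(f)>\hat p(f)+\eps\}$ has measure at most $5\omega$. The lower tail is symmetric, and the part outside $G$ contributes at most $\mu(G^c)$.\end{proof}

\section{Log-Concave Priors with a Floor}\label{floorsec}

We first suppose that $p\ge\eta m$ coordinatewise, for a known distribution $m$ and some $\eta>0$. We also need to know that $p/m$ is rarely large, which we measure with a truncated second moment.

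\begin{defn}For $p,m\in\Delta$ and $\gamma>0$, the \emph{truncated density} of $p$ and its mean under $p$ are
\[y_p(x)=\frac{p(x)}{m(x)+\gamma p(x)},\qquad R_\gamma(p,m)=p(y_p)=\sum_x\frac{p(x)^2}{m(x)+\gamma p(x)}.\]
\end{defn}
The function $R_\gamma$ is convex in $p$. The pointwise identity $p-my_p=\gamma py_p$ shows that, for every query $f$,
\begin{equation}\label{trunc}
0<y_p<1/\gamma,\qquad m(y_p)\le1,\qquad m(y_p^2)\le R_\gamma(p,m),\qquad0\le p(f)-m(fy_p)\le\gamma R_\gamma(p,m).
\end{equation}

\begin{thm}\label{floor}Let $\P$ be a log-concave prior under which $p\ge\eta m$ almost surely, where $m\in\Delta$ and $\eta\in(0,1]$. Let the record consist of $n$ independent samples from $p$. Then for all $V\ge1$ and $\eps\in(0,1]$, with $\gamma=\eps/(4V)$,
\[\err(\eps)\le6\Pr[R_\gamma(p,m)>V]+106\exp\left(-\frac{\eta n\eps^2}{2^{12}V}\right).\]
\end{thm}

This already gives a large class of priors for which the unmodified posterior mean has the static sample complexity.

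\begin{cor}\label{boundedcor}Suppose that $\P$ is log-concave and that, almost surely, $p\ge\eta m$ and $\sum_xp(x)^2/m(x)\le V$. (This holds if $\eta m\le p\le Vm$.) Then $\E[\sup_f\tau^2(p(f)\mid Z)]=O(V/(\eta n))$, and the posterior mean wins with $O\left(\frac V{\eta\eps^2}\log\frac q\delta\right)$ samples.\end{cor}
\begin{proof}We have $R_\gamma(p,m)\le V$ for every $\gamma$, so the first term in Theorem \ref{floor} vanishes. Apply Proposition \ref{sufficiency}.\end{proof}

To prove the theorem, we measure how much $a,b\in\Delta$ differ at the sample points $z=(z_1,\dotsc,z_n)$ by
\[J_z(a,b)=\sum_{j=1}^n\log\frac{a(z_j)+b(z_j)}{2\sqrt{a(z_j)b(z_j)}}.\]
Every term is nonnegative. The main step is the following statement, which does not use log-concavity.

\begin{prop}\label{separation}In the setting of Theorem \ref{floor}, put $\kappa=\eta n\eps^2/(16V)$. For every rule $z\mapsto f_z$ there are Borel sets $G_z\subset\Delta$ such that
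\[\Pr[p\notin G_Z]\le\Pr[R_\gamma(p,m)>V]+16e^{-\kappa/128},\]
and such that $J_z(a,b)\ge\kappa/512$ whenever $a,b\in G_z$ and $a(f_z)-b(f_z)>\eps$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{floor}]Fix a rule and a value $z$. The posterior $\mu_z$ is proportional to $L(p)\P(dp)$, where $L(p)=\prod_jp(z_j)$, and
\[L\left(\tfrac{a+b}2\right)^2=e^{2J_z(a,b)}L(a)L(b).\]
Let $A,B\subset G_z$ satisfy $a(f_z)-b(f_z)>\eps$ for all $a\in A$, $b\in B$. Apply Proposition \ref{facts}.2 to $\P$ with $u=L1_A$, $v=L1_B$ and $h=e^{-\kappa/512}L$. This gives $\mu_z(A)\mu_z(B)\le e^{-\kappa/256}$. Now use Lemma \ref{twosets} and average over $z$:
\[\Pr\big[|p(f_Z)-\hat p(f_Z)|>\eps\big]\le6\Pr[R_\gamma(p,m)>V]+96e^{-\kappa/128}+10e^{-\kappa/256}.\]
Since $\kappa/256=\eta n\eps^2/(2^{12}V)$, the theorem follows.\end{proof}

\subsection{Quadrature for a Query Chosen After the Nodes}

Suppose we can evaluate a random function $y$ at $N$ points drawn from $m$, independently of $y$, and want to estimate $m(fy)$. Monte Carlo integration would give the $j$th point the weight $f(D_j)$, but this fails when $f$ is chosen after seeing the points. The next lemma shows that some other bounded weights always work. It is a relative of the low $M^*$-estimate of convex geometry \cite{pajor1986}, and its proof uses the standard symmetrization and contraction arguments \cite{ledoux1991}.

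\begin{lem}\label{quadrature}Let $s,V>0$ and $N\ge1$. Let $y:\X\to[0,V/s]$ be a random function with $m(y^2)\le V$ almost surely, and let $D=(D_1,\dotsc,D_N)$ be independent samples from $m$, independent of $y$. For every rule $d\mapsto f_d$ there are weights $u(d)\in[-1,1]^N$ and numbers $c(d)$ such that
\[\Pr\left[\bigg|m(f_Dy)-\frac1N\sum_{j=1}^Nu_j(D)y(D_j)-c(D)\bigg|>s\right]\le2\exp\left(-\frac{Ns^2}{16V}\right).\]
\end{lem}
\begin{proof}Put $\theta=s/(8V)$ and $g=y-y'$, where $y'$ is an independent copy of $y$. Then $|2\theta g|\le1$ and $m(g^2)\le m(y^2)+m(y'^2)\le2V$. For $w\in\R^\X$ let $\Lambda(w)=\log\E e^{\langle w,g\rangle}$, and let $I$ be the Legendre transform of $\Lambda$. The function $I$ is nonnegative, convex and lower semicontinuous. It is finite only on a bounded convex set, over which all suprema in $v$ below are taken. By convex duality,
\begin{equation}\label{dual}\Lambda(w)=\sup_v\big[\langle w,v\rangle-I(v)\big].\end{equation}

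\emph{Choosing the weights.} Fix $d\in\X^N$. For $u\in[-1,1]^N$ define the linear functional
\[h_u(v)=Nm(f_dv)-\sum_ju_jv(d_j).\]
The expression $\theta h_u(v)-I(v)$ is affine in $u$, which ranges over a compact convex set, and is concave and upper semicontinuous in $v$. By \eqref{dual} and the minimax theorem \cite{sion1958},
\[\min_u\log\E e^{\theta h_u(g)}=\sup_v\min_u\big[\theta h_u(v)-I(v)\big]\le\Psi(d):=\sup_v\Big[\theta Nm(|v|)-\theta\sum_j|v(d_j)|-I(v)\Big].\]
Let $u(d)$ attain the minimum, and write $h=h_{u(d)}$. Then $\E e^{\theta h(y)}\,\E e^{-\theta h(y)}\le e^{\Psi(d)}$. Choose $c(d)$ so that the two expectations $\E e^{\pm\theta(h(y)-Nc(d))}$ are equal. Their product does not depend on $c(d)$, so
\begin{equation}\label{balanced}\E e^{\pm\theta(h(y)-Nc(d))}\le e^{\Psi(d)/2}.\end{equation}

\emph{Symmetrization.} The function $\Psi$ does not involve the rule, and we now bound $\E e^{\Psi(D)}$. Let $D'$ be an independent copy of $D$, let $\sigma_1,\dotsc,\sigma_N$ be independent uniform signs, and set
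\[F(\sigma,D)=\sup_v\Big[2\theta\sum_j\sigma_j|v(D_j)|-I(v)\Big].\]
Write $m(|v|)=\E|v(D_j')|$. By Jensen's inequality, the symmetry between $D_j$ and $D_j'$, and Cauchy--Schwarz,
\[\E e^{\Psi(D)}\le\E\exp\sup_v\Big[\theta\sum_j\sigma_j\big(|v(D_j')|-|v(D_j)|\big)-I(v)\Big]\le\E e^{F(\sigma,D')/2+F(-\sigma,D)/2}\le\E e^{F(\sigma,D)}.\]

\emph{Contraction.} For any real functions $\alpha,\beta$ of $v$,
\[\sup e^{\beta+|\alpha|}+\sup e^{\beta-|\alpha|}\le\sup e^{\beta+\alpha}+\sup e^{\beta-\alpha}.\]
Indeed, the first term on the left equals the larger term on the right, and the second is at most the smaller one. Applying this to the average over each $\sigma_j$ in turn removes the absolute values from $F$. By \eqref{dual} and the bound $\cosh t\le1+t^2$ for $|t|\le1$,
\[\E e^{F(\sigma,D)}\le\E_{\sigma,D}\,\E_g\exp\Big(2\theta\sum_j\sigma_jg(D_j)\Big)=\E_g\big[m(\cosh(2\theta g))^N\big]\le e^{8\theta^2VN}.\]

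Thus $\E e^{\Psi(D)/2}\le e^{4\theta^2VN}$. By \eqref{balanced} and Markov's inequality, the probability in the lemma is at most $2\exp(4\theta^2VN-\theta Ns)=2\exp(-Ns^2/(16V))$.\end{proof}

\subsection{Finding the Nodes Inside the Sample}

Samples from $p$ are not independent of $p$, so Lemma \ref{quadrature} does not apply to them directly. With a floor, however, a random subset of the samples can be regarded as draws from $m$. This is the decomposition underlying rejection sampling and the ``privacy blanket'' of \cite{balle2019}. The curator cannot identify the subset, because its conditional law depends on $p$. We show that if $J_z(a,b)$ is small, then a single subset serves for both $a$ and $b$.

\begin{proof}[Proof of Proposition \ref{separation}]Put $s=\eps/4$, so that $\gamma=s/V$ and $\kappa=\eta ns^2/V\le\eta n$. Let
\[K=\{a\in\Delta:a\ge\eta m,\ R_\gamma(a,m)\le V\}.\]
If $\Pr[p\in K]=0$, take $G_z$ empty. Otherwise condition on $p\in K$ for the rest of the proof. It suffices to arrange that $\Pr[p\notin G_Z]\le16e^{-\kappa/128}$ under this conditioning.

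\emph{Marking samples.} For $a\in K$ and $z\in\X^n$, let $Q_{a,z}$ be the law of a random set $S\subset\{1,\dotsc,n\}$ that contains each $j$ independently with probability
\[\frac{\eta m(z_j)}{2a(z_j)}\le\frac12.\]
Given $(p,Z)$, draw $S$ from $Q_{p,Z}$, and let $N=|S|$. Given $p$, the pairs $(Z_j,1_{j\in S})$ are independent, and $\Pr[Z_j=x,\,j\in S\mid p]=\eta m(x)/2$. Hence $N$ is binomial with parameters $n$ and $\eta/2$. Moreover, given $S$ and $(Z_j)_{j\notin S}$, the samples $(Z_j)_{j\in S}$ are independent draws from $m$, independent of $p$.

For each nonempty $S$ and each value of $(Z_j)_{j\notin S}$, apply Lemma \ref{quadrature} to the conditional law of $y_p$. Its hypotheses hold by \eqref{trunc}. We obtain weights $u_j(z,S)\in[-1,1]$ and numbers $c(z,S)$. Call $S$ \emph{good for $(a,z)$} if
\[N\ge\frac{\eta n}4,\qquad\sum_{j\in S}y_a(z_j)^2\le3VN,\qquad\bigg|m(f_zy_a)-\frac1N\sum_{j\in S}u_j(z,S)y_a(z_j)-c(z,S)\bigg|\le s,\]
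and \emph{bad} otherwise.

Consider these conditions for $(p,Z)$. By the Chernoff bound, the first fails with probability at most $e^{-\eta n/16}$. Condition on a set $S$ for which it holds. Since $\gamma^2y_p^2\le1$ and $e^t\le1+2t$ on $[0,1]$, we have $\E\exp(\gamma^2\sum_{j\in S}y_p(Z_j)^2)\le e^{2\gamma^2VN}$. So the second condition fails with probability at most $e^{-\gamma^2VN}\le e^{-\kappa/4}$. By Lemma \ref{quadrature}, the third fails with probability at most $2e^{-\kappa/64}$. In total, $S$ is bad with probability at most $4e^{-\kappa/64}$. Define
\[G_z=\left\{a\in K:Q_{a,z}\big(S\text{ is bad for }(a,z)\big)\le\tfrac14e^{-\kappa/128}\right\}.\]
Markov's inequality gives $\Pr[p\notin G_Z]\le16e^{-\kappa/128}$.

\emph{A common good set.} Fix $z$ and $a,b\in G_z$ with $J=J_z(a,b)<\kappa/512$. We must show that $a(f_z)-b(f_z)\le\eps$. For a given $j$, write
\[\alpha=a(z_j),\qquad\beta=b(z_j),\qquad w=\frac{\eta m(z_j)}2\le\frac{\min(\alpha,\beta)}2,\qquad t_j=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}},\]
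so that $J=\sum_j\log t_j$. We have
\[\big|\sqrt{\alpha-w}-\sqrt{\beta-w}\big|=\frac{|\alpha-\beta|}{\sqrt{\alpha-w}+\sqrt{\beta-w}}\le\sqrt2\,\big|\sqrt\alpha-\sqrt\beta\big|.\]
The Hellinger affinity between the laws of $1_{j\in S}$ under $Q_{a,z}$ and $Q_{b,z}$ is therefore
\[\frac{w+\sqrt{(\alpha-w)(\beta-w)}}{\sqrt{\alpha\beta}}=\frac{\alpha+\beta-\big(\sqrt{\alpha-w}-\sqrt{\beta-w}\big)^2}{2\sqrt{\alpha\beta}}\ge2-t_j.\]
It is also at least $1/2$, because both laws give probability at least $1/2$ to $j\notin S$. Now $2-t\ge t^{-2}$ for $1\le t\le\sqrt2$, and $1/2\ge t^{-2}$ for larger $t$. So the affinity is at least $t_j^{-2}$, and multiplying over $j$ gives
\[\sum_S\sqrt{Q_{a,z}(S)Q_{b,z}(S)}\ge e^{-2J}>e^{-\kappa/256}.\]
By Cauchy--Schwarz, the sets that are bad for $(a,z)$ contribute at most $\frac12e^{-\kappa/256}$ to this sum, and so do those that are bad for $(b,z)$. Hence some $S$ is good for both.

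\emph{Comparing the two query values.} The ratio $y_a(z_j)/y_b(z_j)$ lies between $1$ and $\alpha/\beta$, so
\[\left(\frac{y_a(z_j)-y_b(z_j)}{y_a(z_j)+y_b(z_j)}\right)^2\le\left(\frac{\alpha-\beta}{\alpha+\beta}\right)^2=1-t_j^{-2}\le2\log t_j.\]
For the common good set $S$, Cauchy--Schwarz and the first two conditions give
\[\frac1N\sum_{j\in S}|y_a(z_j)-y_b(z_j)|\le\frac{\sqrt{2J}\cdot2\sqrt{3VN}}N\le\sqrt{\frac{96VJ}{\eta n}}=s\sqrt{\frac{96J}\kappa}\le s.\]
The third condition holds for $a$ and for $b$ with the same weights and the same $c$. Subtracting, we get $m(f_zy_a)-m(f_zy_b)\le3s$. Finally, \eqref{trunc} gives $a(f_z)-b(f_z)\le3s+\gamma V=\eps$.\end{proof}

\section{Arbitrary Log-Concave Priors}\label{general}

A general log-concave prior has no floor. The curator can create one: for any known $m$, he can turn a sample from $p$ into a sample from $(p+m)/2$ by overwriting it, with probability $1/2$, by a draw from $m$. This is a form of randomized response \cite{warner1965}. To use Theorem \ref{floor}, he must choose $m$ so that $R_\gamma(p,m)$ is bounded except with exponentially small probability. He can do so with half of his data.

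\begin{lem}\label{reference}For every log-concave prior and every $n\ge1$, there is a map from $\X^n$ to $\Delta$ whose value $m$ on $n$ independent samples from $p$ satisfies
\[\Pr[R_\gamma(p,m)>2^9]\le2e^{-n\gamma^2}\qquad\text{for all }\gamma>0.\]
\end{lem}

\begin{defn}The \emph{decoy curator} receives $2n$ samples $X_1,\dotsc,X_{2n}$ and computes $m$ from $X_1,\dotsc,X_n$ as in Lemma \ref{reference}. Independently for $j=1,\dotsc,n$, he lets $Z_j=X_{n+j}$ with probability $1/2$, and otherwise draws $Z_j$ from $m$. His record is $Z=(X_1,\dotsc,X_n,Z_1,\dotsc,Z_n)$. He answers all queries with the mean of the posterior given $Z$, which is proportional to
\[\P(dp)\prod_{j=1}^np(X_j)\big(p(Z_j)+m(Z_j)\big).\]
\end{defn}

\begin{thm}\label{main}For every finite universe, every log-concave prior and every $n\ge1$, the decoy curator satisfies
\[\err(\eps)\le118\exp\left(-2^{-24}n\eps^2\right)\qquad\text{for all }\eps\in(0,1].\]
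\end{thm}

Proposition \ref{sufficiency} turns this into the two conclusions announced in the abstract.

\begin{cor}\label{maincor}Under every log-concave prior, the decoy curator's posterior satisfies
\[\E\left[\sup_{f:\X\to[0,1]}\tau^2(p(f)\mid Z)\right]=O\left(\frac1n\right),\]
and he wins against $q$ adaptive queries with $O\left(\frac1{\eps^2}\log\frac q\delta\right)$ samples. Both implied constants are absolute.\end{cor}

\begin{rmk}The order $1/n$ is optimal. For the uniform prior on a two-point universe, the expected posterior variance of $p(x)$ after $2n$ samples is $1/(6(2n+2))$. Passing from the samples to a record cannot decrease it, and the variance is at most $\tau^2$.\end{rmk}

\begin{proof}[Proof of Theorem \ref{main}]Condition on $X_1,\dotsc,X_n$. Then $m$ is fixed and the law of $p$ is log-concave. So $r=(p+m)/2$ has a log-concave law with $r\ge m/2$, and $Z_1,\dotsc,Z_n$ are independent samples from $r$. With $\hat r=\E[r\mid Z]$, we have $p-\hat p=2(r-\hat r)$.

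Apply Theorem \ref{floor} to $r$ with $\eta=1/2$, $V=2^9$ and accuracy $\eps/2$, so that $\gamma=2^{-12}\eps$. By convexity, $R_\gamma(r,m)\le\frac12(R_\gamma(p,m)+1)$, so $R_\gamma(r,m)>V$ implies $R_\gamma(p,m)>V$. Averaging over $X_1,\dotsc,X_n$ and using Lemma \ref{reference},
\[\err(\eps)\le12e^{-n\gamma^2}+106\exp\left(-\frac{n(\eps/2)^2}{2\cdot2^{12}\cdot2^9}\right)=118\exp\left(-2^{-24}n\eps^2\right).\qedhere\]
\end{proof}

It remains to construct $m$. As in the progressive mixture estimator (see \cite{yang1999}), we average a sequence of predictions of the next sample. As in second-order versions of exponential weights (see \cite{wintenberger2017}), we add a correction to the Bayesian update. Our correction favors distributions whose probabilities have been underpredicted, and it preserves log-concavity.

\begin{proof}[Proof of Lemma \ref{reference}]Write $p\{p>tm\}$ for the sum of $p(x)$ over those $x$ with $p(x)>tm(x)$. We first show that for each $\lambda\ge1$, there is a distribution $m^{(\lambda)}\in\Delta$, determined by $X_1,\dotsc,X_n$, with
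\begin{equation}\label{onescale}\Pr\left[p\{p>2\lambda m^{(\lambda)}\}>32/\lambda^2\right]\le e^{-n/\lambda^2}.\end{equation}

Given $x_1,\dotsc,x_n$, set $L_0=1$ and define recursively
\[m_j=\frac{\int p\,L_{j-1}(p)\,\P(dp)}{\int L_{j-1}(p)\,\P(dp)},\qquad L_j(p)=L_{j-1}(p)\,p(x_j)\left(1+\frac{p(x_j)^2}{\lambda^2m_j(x_j)^2}\right).\]
Note that $m_j\in\Delta$ depends only on $x_1,\dotsc,x_{j-1}$. For $c>0$, the function $t\mapsto t(1+t^2/c^2)$ is log-concave on $(0,\infty)$: with $u=t^2/c^2$, the second derivative of its logarithm is $t^{-2}\big(\frac{2u(1-u)}{(1+u)^2}-1\big)<0$. So the probability measure proportional to $L_{j-1}\P$ is log-concave. By parts 1 and 4 of Proposition \ref{facts}, the third moment of $p(x)$ under it is at most $6m_j(x)^3$. Therefore
\[\sum_{x_j\in\X}\int L_j\,d\P\le\left(1+\frac6{\lambda^2}\right)\int L_{j-1}\,d\P.\]
Now run the recursion on the samples, and let $U=\prod_{j=1}^nU_j$, where $U_j=1+p(X_j)^2/(\lambda m_j(X_j))^2$. Summing over $x_n,\dotsc,x_1$ in that order gives
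\[\E U=\sum_{x_1,\dotsc,x_n}\int L_n\,d\P\le e^{6n/\lambda^2}.\]

Let $T_j=p\{p>\lambda m_j\}$ and $T=\sum_jT_j$. Given $p$ and $X_1,\dotsc,X_{j-1}$, the value $T_j$ is fixed, and $U_j>2$ with probability $T_j$. Thus
\[\E[U_j^{-1}\mid p,X_1,\dotsc,X_{j-1}]\le1-T_j/2\le e^{-T_j/2},\]
and so $\E[e^{T/2}/U]\le1$. By Cauchy--Schwarz, $\E e^{T/4}\le(\E U)^{1/2}\le e^{3n/\lambda^2}$. Hence $T\le16n/\lambda^2$ except with probability $e^{-n/\lambda^2}$. Put $m^{(\lambda)}=\frac1n\sum_jm_j$. If $p(x)>2\lambda m^{(\lambda)}(x)$, then $p(x)>\lambda m_j(x)$ for more than half of the indices $j$. So $p\{p>2\lambda m^{(\lambda)}\}\le2T/n$, which proves \eqref{onescale}.

To handle all $\gamma$ at once, let
\[m=\sum_{i\ge1}2^{-i}m^{(8^i)}.\]
Given $\gamma$, let $k\ge0$ be the number of integers $i\ge1$ with $2\cdot16^i<1/\gamma$. Suppose that the event in \eqref{onescale} occurs for none of $\lambda=8,\dotsc,8^k$. Then $p\{p>2\cdot16^im\}\le32\cdot64^{-i}$ for $1\le i\le k$. Since $y_p\le\min(p/m,1/\gamma)$,
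\[R_\gamma(p,m)\le\int_0^{1/\gamma}p\{p>tm\}\,dt\le32+\sum_{i=1}^k(30\cdot16^i)(32\cdot64^{-i})\le352<2^9.\]
Finally, for $1\le i\le k$ we have $64^{-i}\ge64^{k-i}\gamma^2\ge(k-i+1)\gamma^2$. With $\rho=e^{-n\gamma^2}$, the excluded events thus have total probability at most $\min(1,\rho/(1-\rho))\le2\rho$.\end{proof}

\section{Discussion}\label{disc}

We first ask what happens if the curator leaves his data untouched, and then comment on the hypotheses of our theorems.

\subsection{The Posterior Mean Without Decoys}

Without a floor, the marking argument is unavailable. A different argument retains the static dependence on $q$ and $\delta$, at the price of a worse power of $\eps$.

\begin{thm}\label{plain}Let the prior be log-concave, and let the record consist of $2n$ independent samples from $p$. Then $\err(\eps)\le64\exp(-2^{-27}n\eps^4)$ for all $\eps\in(0,1]$. In particular, the posterior mean wins against $q$ adaptive queries with $O\left(\frac1{\eps^4}\log\frac q\delta\right)$ samples.\end{thm}

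We find a strictly convex function that is nearly zero on most of the posterior. The midpoint of two distant typical points is then atypical, while log-concavity says that such midpoints must be common. This is the mechanism behind concentration of measure in uniformly convex spaces \cite{arias1998}.

\begin{proof}Compute $m$ from the first $n$ samples as in Lemma \ref{reference}. It is used only in the analysis. Let $z_1,\dotsc,z_n$ be the other samples, and put $V=2^9$, $\gamma=\eps/(2V)$ and $\zeta=\eps^2/2^8$. Define
\[H(a)=a(\sqrt{y_a}),\qquad\Phi(a)=H(a)-\frac1n\sum_{j=1}^n\sqrt{y_a(z_j)},\qquad G=\{a\in\Delta:R_\gamma(a,m)\le V,\ |\Phi(a)|\le\zeta\}.\]

Condition on $p$ and the first $n$ samples, and suppose $R_\gamma(p,m)\le V$. Then $\Phi(p)$ is an average of $n$ independent centered variables, bounded by $\gamma^{-1/2}$ and with variance at most $p(y_p)\le V$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{\theta n\Phi(p)}\le e^{\theta^2Vn}$ for $|\theta|\le\sqrt\gamma$. Taking $\theta=\pm\zeta/(2V)$ and removing the conditioning,
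\[\Pr[p\notin G]\le2e^{-n\gamma^2}+2e^{-n\zeta^2/(4V)}\le4\exp(-2^{-27}n\eps^4).\]

Next we quantify the convexity of $H$. Fix $a,b\in\Delta$ and a point $x$, which we suppress from the notation. Let $\alpha=m+\gamma a$, $\beta=m+\gamma b$ and $\phi(t)=t^{3/2}$. Between $y_a$ and $y_b$ we have $\phi''\ge\frac34(y_a+y_b)^{-1/2}$. So the contribution of $x$ to $H(a)+H(b)-2H(\frac{a+b}2)$ is
\[\alpha\phi(y_a)+\beta\phi(y_b)-(\alpha+\beta)\phi\left(\frac{\alpha y_a+\beta y_b}{\alpha+\beta}\right)\ge\frac38\cdot\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{(y_a-y_b)^2}{\sqrt{y_a+y_b}}\ge\frac{3m}{16}\cdot\frac{(y_a-y_b)^2}{\sqrt{y_a+y_b}}.\]
Sum over $x$ and apply Cauchy--Schwarz, noting that $m(\sqrt{y_a+y_b})\le\sqrt2$ by \eqref{trunc}. Each $\sqrt{y_a(z_j)}$ is concave in $a$, so we obtain
\[\Phi(a)+\Phi(b)-2\Phi\left(\tfrac{a+b}2\right)\ge H(a)+H(b)-2H\left(\tfrac{a+b}2\right)\ge\tfrac18\,m(|y_a-y_b|)^2.\]

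Suppose $a,b\in G$ and $a(f)-b(f)>\eps$ for some query $f$. By \eqref{trunc}, $m(|y_a-y_b|)\ge\eps-\gamma V=\eps/2$. Hence $\Phi(\frac{a+b}2)\le\zeta-\eps^2/64<-\zeta$, and the midpoint lies outside $G$. For sets $A,B$ as in Lemma \ref{twosets}, apply Proposition \ref{facts}.2 to the posterior $\mu$ with $u=1_A$, $v=1_B$ and $h=1_{G^c}$. This gives $\mu(A)\mu(B)\le\mu(G^c)^2\le\mu(G^c)$. Lemma \ref{twosets}, averaged over the record, now yields $\err(\eps)\le16\Pr[p\notin G]$. The sample bound follows from the union bound in Proposition \ref{sufficiency}.\end{proof}

\subsection{The Role of the Hypotheses}

A Dirichlet posterior is $O(1/n)$-subgaussian for every data set, whereas our bounds average over the data. For log-concave priors this is unavoidable. Take $p=(\theta/2,(1-\theta)/2,1/2)$ with $\theta$ uniform on $[1/4,3/4]$, a prior that satisfies the hypotheses of Corollary \ref{boundedcor}. With probability $2^{-n}$, all $n$ samples fall in the third category and the posterior equals the prior. The first sample in another category then moves the posterior mean by a constant. So the almost sure stability conditions of \cite[Section 5.3]{elder2016subgaussian} also fail for this prior.

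Some hypothesis on the prior is needed in Theorem \ref{plain}, since the posterior mean can be defeated by linearly many queries under the linear classification prior of \cite{elder2016challenges}. The hypothesis need not hold exactly, however. Suppose the true prior is at most $e^B\P$ for a log-concave $\P$, and the curator behaves as though the prior were $\P$. Given $p$, the law of the whole interaction is the same under both priors, so his failure probability grows by a factor of at most $e^B$. The decoy curator therefore wins with $O\left(\frac1{\eps^2}\left(B+\log\frac q\delta\right)\right)$ samples.

\section{Conclusion}\label{conc}

The static guarantee that Elder established for Dirichlet priors does not depend on conjugacy. By Corollary \ref{maincor}, it is attainable under every log-concave prior, in every dimension, by a curator who randomizes his data once and then hides nothing further. The two ingredients have separate roles. A floor makes disagreement on any query visible at the sample points (Proposition \ref{separation}), and log-concavity makes visible disagreement unlikely.

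The main open question is whether the decoys are necessary: does the unmodified posterior mean have the static sample complexity under every log-concave prior? Corollary \ref{boundedcor} and Theorem \ref{plain} are partial answers. It would also be interesting to treat hierarchical priors $p\sim\Dir(A\theta)$ with $A>0$ fixed and $\theta$ log-concave. This class contains all Dirichlet priors and has the log-concave priors as its limit when $A\to\infty$. Finally, our curators are computationally unbounded, like those of \cite{elder2016challenges}. We have not considered when they can be implemented in time polynomial in $\log|\X|$.

\end{document}
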